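# Neural Equipartition: a broken conservation law measures the excess loss of analytic networks near a minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetries of a neural network yield exact laws for its weight norms under stochastic gradient descent (SGD), but these laws describe directions in which the loss is constant. We show that they also measure the loss. We study real-analytic networks on bounded data, trained with or without momentum in the basin of a local minimum that may be arbitrarily degenerate. We assume the Bernstein condition of learning theory, and prove that it holds in every basin of every finite dataset for almost every choice of sampling weights. Let $\nu$ be the ratio of learning rate to batch size. Suppose that $\nu$ is small, the learning rate is below a fixed constant, and the weight decay is $O(\nu)$. We prove that, after a burn-in and for polynomially many steps, the time-averaged excess loss equals the time-averaged kinetic energy of the iterates up to $O(\nu^{1+\delta})$ for some $\delta>0$, as long as the iterates stay in a compact part of the basin. For Langevin dynamics the corresponding identity fails at degenerate minima. When all trainable parameters are scale invariant, our identity and the broken conservation law give the loss curve in terms of the weight norm. In particular, at equilibrium the excess loss equals the weight decay penalty to leading order.

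## 1 Introduction

Equipartition lets a physicist infer the potential energy of a system from a thermometer, without solving its equations of motion. Kunin et al. (2021) began a mechanics of learning in a similar spirit. They attached conserved quantities of gradient flow to the symmetries of a network, and showed that weight decay $\lambda$ and a finite learning rate $\eta$ break these laws in a solvable way. For scale invariant weights with gradient $g$,

$$\tfrac{d}{dt}|\theta|^2=-2\lambda|\theta|^2+\eta|g|^2 .$$

Such laws hold for any architecture with the symmetry and for any data. However, they take the gradients as input, and they predict a quantity on which the network's output does not depend. This leaves a basic question open: *can a broken conservation law tell us anything about the loss?*

We show that it can. Consider a scale invariant network that has equilibrated near a local minimum of value $L^*$, with momentum $\beta$. Under the assumptions below, three time averages agree to leading order:

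$$\underbrace{L(\theta)-L^*}_{\text{excess loss}}\;\simeq\;\underbrace{\frac{1+\beta}{4\eta}\,|\theta_t-\theta_{t-1}|^2}_{\text{kinetic energy}}\;\simeq\;\underbrace{\frac{\lambda}{2}\,|\theta|^2}_{\text{weight decay penalty}}. \tag{1}$$

The relation between the outer terms involves neither the Hessian nor the gradient noise, learning rate, batch size or momentum. One can therefore read from the weights how much loss remains to be gained in the current basin.

For a quadratic minimum, (1) can be obtained by combining two known formulas. Minima of neural networks, however, are degenerate: they form singular sets, and the loss can vanish to high order near them. For Langevin dynamics such degeneracy changes the constant in the first equality. The main content of this paper is that for SGD on generic data it does not. Our contributions are:

1. We prove that, for almost every weighting of any finite dataset, the gradient noise is dominated by the curvature near every local minimum, up to a controlled error (section 3).
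2. We deduce that the excess loss equals the kinetic energy near analytic minima of arbitrary degeneracy, when $\eta/S$ is small for batch size $S$ and $\eta$ is below a fixed constant (section 4).
3. We combine this with scale symmetry to express the loss curve through the norm curve. For fully normalized networks we also prove that training stays in the region where the law applies (section 5).

## 2 Related work

**Symmetry and weight norms.** Van Laarhoven (2017), Li & Arora (2020), Li et al. (2020), Wan et al. (2021) and Kosson et al. (2024) study the balance between weight decay and gradient norms in normalized networks. The discrete identity behind the second equality in (1) appears in Li & Arora (2020). Marcotte et al. (2023) classify conservation laws of gradient flow for shallow networks, and Ziyin et al. (2024) study the drift of such quantities under noise. Sadrtdinov et al. (2025) derive an ideal gas law for scale invariant networks from a continuous model with isotropic noise. Lobacheva et al. (2021) and Li et al. (2026) study instabilities that occur when weight decay shrinks the norms too far. That regime lies outside our results.

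**The loss of SGD near a minimum.** For quadratic or strongly convex losses, the stationary fluctuations of SGD are well understood (Mandt et al., 2017; Dieuleveut et al., 2020; K. Liu et al., 2021). Yaida (2019) gives fluctuation-dissipation relations for general losses, and these determine the excess loss in the harmonic approximation. Z. Liu et al. (2025) discuss equipartition in a model with quadratic valleys. Limit theorems near a smooth manifold of minimizers, with nondegenerate Hessian in the normal directions, are given by Li, Wang & Arora (2022) and, for normalized networks, by Li, Wang & Yu (2022).

**Degenerate minima.** For Langevin dynamics, the excess loss per unit temperature is the learning coefficient of Watanabe (2009), which depends on the singularity. For SGD under a Łojasiewicz inequality with exponent $\alpha\in(\frac12,1)$, the usual descent argument gives a noise floor of order $\nu^{1/(2\alpha)}$ (see Fatkhullin et al., 2022). Under the Bernstein condition we obtain the order $\nu$ and the exact constant.

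The closest work to our proof is Damian et al. (2021), who build on Blanc et al. (2020). They study label noise near a zero-loss minimizer under a Łojasiewicz inequality. They split the iterate into an Ornstein–Uhlenbeck process and a slow part of small loss, in order to identify an implicit regularizer. We adapt this splitting to ordinary minibatch noise at minima of positive loss, and use it to compute the loss. Alignment of noise and curvature has been studied in specific models, for example by Wu et al. (2022). Our genericity argument is a version of the principle that linear perturbations create quadratic growth (Drusvyatskiy et al., 2016).

## 3 Generic Data Aligns Gradient Noise with Curvature

Let $U\subset\mathbb R^m$ be open, and let the data $z$ follow a distribution supported on a compact subset $\mathcal Z$ of a Euclidean space. We assume that the per-example loss $\ell(\theta,z)$ is real-analytic on a neighborhood of $U\times\mathcal Z$. This allows finite datasets, squared and cross-entropy losses, tanh, GELU or SiLU activations, attention, and weight or layer normalization away from their singularities. Write

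$$L(\theta)=\mathbb E\,\ell(\theta,z),\qquad \Sigma(\theta)=\operatorname{Cov}\nabla\ell(\theta,z).$$

The function $L$ is analytic on $U$.

**Basins.** A *basin* is an open set $\Omega\subset U$ on which $L$ attains its minimum $L^*$, at some point $\theta^*$, and in which every critical point is a minimizer. We write $\mathcal E=L-L^*$. Every local minimizer of an analytic function lies in a basin. We assume nothing about the Hessian or the shape of the set of minimizers.

**The Bernstein condition.** A basin satisfies the *Bernstein condition* (Bartlett & Mendelson, 2006) if for every compact $\mathcal C\subset\Omega$ there is a constant $\kappa_0$ with

$$\operatorname{Var}\big(\ell(\theta,z)-\ell(\theta^*,z)\big)\le\kappa_0\,\mathcal E(\theta)\qquad(\theta\in\mathcal C). \tag{2}$$

The standard example is a well-specified model. For the squared loss with $\mathbb E[y|x]=f(\theta^*,x)$, we have $\mathcal E=\frac12\mathbb E|f(\theta,x)-f(\theta^*,x)|^2$, and (2) follows because the loss is locally Lipschitz in the output. On finite datasets, the condition holds generically without any such assumption.

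**Theorem 1. Generic data aligns noise with curvature.**

*(a) Fix any examples $z_1,\dots,z_N$. For Lebesgue-almost every vector $p$ of sampling probabilities, every basin of $L=\sum_ip_i\,\ell(\cdot,z_i)$ satisfies the Bernstein condition. For the squared loss with fixed inputs and uniform sampling, the same holds for almost every vector of labels.*

*(b) If a basin $\Omega$ satisfies the Bernstein condition, then for every compact $\mathcal C\subset\Omega$ there is a constant $\kappa$ such that, on $\mathcal C$,*

$$\Sigma\preceq\kappa\,G,\qquad\text{where}\quad G=\nabla^2L+\kappa\sqrt{\mathcal E}\,I. \tag{3}$$

Part (a) holds because the minimum of the loss is a concave function of the weights, and so has a second derivative almost everywhere. Part (b) comes from differentiating (2) twice. See appendix A for the proof.

Inequality (3) says that flat directions receive little noise. It holds throughout $\mathcal C$, which matters because near a degenerate minimum a point of very small loss can be relatively far from every minimizer.

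## 4 Alignment Leads to Equipartition Under SGD

We consider SGD with momentum $\beta\in[0,1)$ and weight decay $\lambda\ge0$:

$$v_{t+1}=\beta v_t-\eta(\hat g_t+\lambda\theta_t),\qquad\theta_{t+1}=\theta_t+v_{t+1}. \tag{4}$$

Here $\hat g_t$ is the average of $\nabla\ell(\theta_t,z)$ over $S$ fresh independent draws of $z$. For a finite dataset, this is sampling with replacement. The *temperature* and the *kinetic energy* are

$$\nu=\frac\eta S,\qquad K_t=\frac{1+\beta}{4\eta}|v_t|^2 .$$

The second name comes from the modified flow of Kunin et al. (2021), in which the parameters have mass $\eta(1+\beta)/2$ and velocity $v_t/\eta$. Our proofs use only the discrete update (4).

Fix a compact set $\mathcal K\subset\Omega$ and a number $M\ge1$. Let $\tau$ be the first time that $\theta_t\notin\mathcal K$, or $\lfloor\nu^{-M}\rfloor$ if this is smaller. Given $\delta>0$, a window $I=\{t_1,\dots,t_2-1\}$ is *admissible* if

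$$t_2\le\tau,\qquad \eta t_1\ge\nu^{\delta-1},\qquad\eta|I|\ge\nu^{\delta-1}.$$

We write $\operatorname{avg}_I$ for the average over $t\in I$.

**Theorem 2. Equipartition at degenerate minima.** *Let $\Omega$ be a basin satisfying the Bernstein condition, and fix $\mathcal K$, $M$ and $\beta$. There are $\delta,\eta_0,\nu_0,C>0$ with the following property. Suppose that*

$$\eta\le\eta_0,\qquad\nu\le\nu_0,\qquad\lambda\le M\nu,\qquad\theta_0\in\mathcal K,\qquad|v_0|\le M\eta .$$

*Then, with probability at least $1-\exp(-\nu^{-\delta})$, every admissible window satisfies*

$$\big|\operatorname{avg}_I\big(L(\theta_t)-L^*\big)-\operatorname{avg}_IK_t\big|\le C\nu^{1+\delta}. \tag{5}$$

*If the batch size is fixed, and the constants are allowed to depend on it, then also*

$$\operatorname{avg}_I\big(L(\theta_t)-L^*\big)=\frac{\nu}{4(1-\beta)}\operatorname{avg}_I\operatorname{tr}\Sigma(\theta_t)+O(\nu^{1+\delta}). \tag{6}$$

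Equation (6) is the classical formula for a quadratic loss. It shows that the terms in (5) have order $\nu$ when the gradient noise does not vanish. The degeneracy of the minimum affects only the error term and the admissible windows. In (5) the learning rate need not tend to zero, since $\nu$ can be made small by enlarging the batch.

The proof has three steps.

**Removing the noise.** We pass each noise increment through a linear model whose curvature is frozen at the moment the increment arrives. Let $\xi_t$ be the sum of these responses. Flat directions retain noise for a long time, but by (3) they receive correspondingly little of it. As a result, $|\xi_t|$ is at most about $\sqrt\nu$ (appendix B).

**The center descends.** The center $\phi_t=\theta_t-\xi_t$ follows noiseless gradient descent with momentum, up to a force that is eventually of size about $\nu$. The Łojasiewicz inequality $|\nabla L|\ge c\,\mathcal E^\alpha$, with $\alpha<1$, then drives its excess loss well below $\nu$ (appendix C).

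**A virial identity.** To leading order, the excess loss is now the quadratic energy of $\xi_t$. Since $|\xi_t|^2$ stays small, its increments average to zero, and this equates that energy with the kinetic energy (appendix D).

*The Bernstein condition cannot be dropped.* Take $\ell(\theta,z)=\theta^{2k}+z\theta$ with $k\ge2$, where $z=\pm1$ with equal probability. Let $S=1$ and $\beta=\lambda=0$. The noise is additive, as in Langevin dynamics, and (2) fails. For small $\eta$ the interval $[-1,1]$ is invariant, and

$$\theta_{t+1}^2-\theta_t^2=-4k\eta\,L(\theta_t)-2\eta z_t\theta_t+v_{t+1}^2 .$$

Averaging over time shows that the long-run loss is $1/k$ times the kinetic energy. By Theorem 1, the equal weights in this example are exceptional.

## 5 Combining Equipartition and Symmetry to Read the Loss from the Weights

A set $\mathcal A$ of parameters has *scale symmetry* if every $\ell(\cdot,z)$ is unchanged when $\theta_{\mathcal A}$ is multiplied by a positive constant. Let $K^{\mathcal A^c}_t$ be the kinetic energy of the remaining parameters.

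**Theorem 3. The broken conservation law measures the loss.** *In the setting of Theorem 2, suppose that $\mathcal A$ has scale symmetry. On the same event, every admissible window satisfies*

$$\operatorname{avg}_I\big(L(\theta_t)-L^*\big)=\frac\lambda2\operatorname{avg}_I|\theta_{\mathcal A,t}|^2+\frac{1-\beta}{4\eta|I|}\Big(|\theta_{\mathcal A,t_2}|^2-|\theta_{\mathcal A,t_1}|^2\Big)+\operatorname{avg}_IK^{\mathcal A^c}_t+O(\nu^{1+\delta}). \tag{7}$$

See appendix D for the proof. We discuss three cases.

**Fully normalized networks.** If $\mathcal A$ contains all trainable parameters, the last average vanishes. Admissible windows can be much shorter than the time $1/(\eta\lambda)$ over which weight decay acts. Thus (7) gives the loss curve, and in the continuous time $s=\eta t$ it is the windowed form of

$$L-L^*=\frac14\Big((1-\beta)\frac{d}{ds}+2\lambda\Big)|\theta|^2 .$$

**No weight decay.** If also $\lambda=0$, the excess loss summed over a window is $(1-\beta)/(4\eta)$ times the growth of $|\theta|^2$, up to the stated error. The amount by which the conservation law is broken is then proportional to the regret.

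**Partly normalized networks.** Kinetic energy is nonnegative. Hence the norms of the normalized weights alone give a lower bound on the excess loss.

Theorems 2 and 3 apply until the iterates leave $\mathcal K$. For fully normalized networks, symmetry removes this proviso. Suppose that $\theta=(\theta^1,\dots,\theta^k)$, that each block has scale symmetry, and that $U$ is the set where all blocks are nonzero. An example is a deep network with analytic activations in which the weights and bias of each neuron are normalized together. Such a loss has finitely many critical values, being analytic on a compact product of spheres. In particular, the components of any sufficiently low sublevel set are basins.

**Corollary 4. Excess loss equals the weight decay penalty.** *In this setting, let $\Omega$ be a connected component of a sublevel set $\{L<L_1\}$, and suppose that it is a basin satisfying the Bernstein condition. Fix $S$, $\beta$ and $\vartheta\in\Omega$. Start from $\theta_0=(\eta/\lambda)^{1/4}\vartheta$ and $v_0=0$, and let $\varepsilon=\eta\lambda\to0$.*

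*(a) Fix $0<s_1<s_2$ and let $t_i=\lceil s_i/\varepsilon\rceil$. With probability tending to one,*

$$\operatorname{avg}_I\big(L(\theta_t)-L^*\big)=\frac\lambda2\operatorname{avg}_I|\theta_t|^2+\frac{1-\beta}{4\eta|I|}\big(|\theta_{t_2}|^2-|\theta_{t_1}|^2\big)+o(\sqrt\varepsilon).$$

*(b) Suppose also that the gradient of each block has nonzero variance everywhere in $\Omega$. Take windows with $t_1\ge1/\varepsilon$ and $\varepsilon|I|\to\infty$, and with $t_2$ at most a fixed power of $1/\varepsilon$. Then*

$$\frac{\operatorname{avg}_I\big(L(\theta_t)-L^*\big)}{\operatorname{avg}_I\frac\lambda2|\theta_t|^2}\longrightarrow1\quad\text{in probability},$$

*and both averages have order $\sqrt{\eta\lambda}$.*

The factor $(\eta/\lambda)^{1/4}$ starts the norms at the order of magnitude where weight decay and noise balance. See appendix E for the proof.

## 6 Conclusion

Scale symmetry ties the weight norm to the kinetic energy of SGD. We proved that, near an analytic minimum satisfying the Bernstein condition, the kinetic energy is the excess loss to leading order, however degenerate the minimum is. The condition holds for almost every weighting of every finite dataset. Together these facts turn a law for the weight norm into a law for the loss.

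The results are asymptotic, and their constants depend on the network and the data. They do not cover ReLU activations, normalization by minibatch statistics, passage near saddle points, or learning rates at the edge of stability. At a minimum where the gradient noise vanishes, (5) remains true, but its error term may dominate. We report no experiments. Testing (7) requires only the loss and quantities that are routinely logged, together with an estimate of $L^*$ from annealing.

## A Genericity and Alignment

We use the following classical results throughout the appendices.

- **Alexandrov's theorem** (Evans & Gariepy, 1992). A finite concave function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point.
- **Łojasiewicz's inequality** (1965). If $L$ is analytic near $\theta^\circ$, then $|\nabla L|\ge c|L-L(\theta^\circ)|^\alpha$ near $\theta^\circ$, for some $c>0$ and $\alpha<1$.
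- **Martingale inequalities.** Let $X_1,\dots,X_n$ be real martingale differences with $|X_k|\le b$. Azuma's inequality states that $\mathbb P(|\sum X_k|\ge x)\le2\exp(-x^2/(2nb^2))$. If the conditional variances sum to at most $\sigma^2$, the inequality of Freedman (1975) gives the bound $2\exp(-x^2/(2\sigma^2+2bx/3))$.

### A.1 Proof of Theorem 1(a)

Let $\mathcal B\subset U$ be compact, and let $\Phi_0:\mathcal B\to\mathbb R$ and $\Phi:\mathcal B\to\mathbb R^n$ be continuous. For $p\in\mathbb R^n$ put

$$L_p=\Phi_0+\langle p,\Phi\rangle,\qquad F(p)=\min_{\mathcal B}L_p .$$

The function $F$ is concave. So for almost every $p$ there are a vector $a$ and a constant $C$ with

$$F(p+h)\ge F(p)+\langle a,h\rangle-C|h|^2\quad\text{for all small }h. \tag{8}$$

Fix such a $p$, and let $\theta^*$ minimize $L_p$ on $\mathcal B$. Then $F(p+h)\le F(p)+\langle h,\Phi(\theta^*)\rangle$, which forces $a=\Phi(\theta^*)$. For any $\theta\in\mathcal B$ we have $L_p(\theta)+\langle h,\Phi(\theta)\rangle\ge F(p+h)$, and hence

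$$L_p(\theta)-F(p)\ge-\langle h,\Phi(\theta)-a\rangle-C|h|^2 .$$

Since $\Phi$ is bounded, we may take $h=-c(\Phi(\theta)-a)$ with a small constant $c>0$. This gives

$$L_p(\theta)-L_p(\theta^*)\ge\tfrac c2|\Phi(\theta)-\Phi(\theta^*)|^2\qquad(\theta\in\mathcal B). \tag{9}$$

Now let $\mathcal B$ range over the finite unions of closed balls in $U$ with rational centers and radii. There are countably many, so for almost every $p$, (9) holds for all of them. Given a basin $\Omega$ with minimizer $\theta^*$ and a compact $\mathcal C\subset\Omega$, one of these sets satisfies $\mathcal C\cup\{\theta^*\}\subset\mathcal B\subset\Omega$. The point $\theta^*$ minimizes $L_p$ on it.

*Sampling weights.* Take $\Phi_0=0$ and $\Phi=(\ell(\cdot,z_i))_{i\le N}$. The variance in (2) is at most $|\Phi(\theta)-\Phi(\theta^*)|^2$, so (9) implies (2). Here $F$ is positively homogeneous, so the set where (8) fails is a cone. It therefore has measure zero in the simplex as well.

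*Labels.* Take $\Phi_0=\frac1{2N}\sum_i|f(\cdot,x_i)|^2$ and $\Phi=-\frac1N(f(\cdot,x_i))_{i\le N}$, and let $p$ be the vector of labels. Then $L_p$ differs from the loss by a constant. On $\mathcal B$, each $\ell(\cdot,z_i)$ is a Lipschitz function of $\Phi$, so (9) again implies (2). ∎

### A.2 Proof of Theorem 1(b)

Apply (2) on a compact neighborhood of $\mathcal C$ in $\Omega$. Put

$$h(\theta,z)=\ell(\theta,z)-\ell(\theta^*,z)-\mathcal E(\theta),\qquad W=\mathbb E\,h^2 .$$

Then $W\le\kappa_0\mathcal E$ and $\nabla h=\nabla\ell-\nabla L$. By Cauchy–Schwarz,

$$\nabla^2W=2\Sigma+2\,\mathbb E[h\nabla^2h]=2\Sigma+O(\sqrt{\mathcal E}).$$

The function $\Psi=\kappa_0\mathcal E-W$ is nonnegative and has bounded fourth derivatives. For $\theta\in\mathcal C$, a unit vector $e$ and all $r$ below a fixed constant,

$$0\le\Psi(\theta+re)+\Psi(\theta-re)\le2\Psi(\theta)+r^2e^\top\nabla^2\Psi(\theta)e+Cr^4 .$$

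Choose $r=c\,\Psi(\theta)^{1/4}$ with $c$ small, or let $r\to0$ if $\Psi(\theta)=0$. We obtain

$$\nabla^2\Psi\succeq-C\sqrt\Psi\,I\succeq-C'\sqrt{\mathcal E}\,I .$$

Therefore $2\Sigma\preceq\kappa_0\nabla^2L+C''\sqrt{\mathcal E}\,I$, which gives (3) for large enough $\kappa$. ∎

## B Removing the Noise

**Conventions.** In appendices B–D, the constants $c,C>0$ may change from line to line. They do not depend on $\eta$, $S$, $\lambda$ or the initial condition, except where we fix $S$ to prove (6). We take $\eta_0\le1$ and $\nu_0$ sufficiently small.

Let $\mathcal K'\subset\Omega$ be a closed neighborhood of $\mathcal K$ of fixed small radius. All critical points in $\mathcal K'$ are minimizers. By Łojasiewicz's inequality and compactness, there is $\alpha\in(\frac12,1)$ with

$$|\nabla L|\ge c\,\mathcal E^\alpha\quad\text{on }\mathcal K'. \tag{10}$$

Set

$$\delta=\frac{1-\alpha}{10}<\frac1{20},\qquad\rho=\nu^{1/2-\delta},\qquad\mu=\nu^{1/2-2\delta}.$$

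Thus $\sqrt\nu\ll\rho\ll\mu\ll1$.

Let $G\succeq0$ be given by (3) with $\mathcal C=\mathcal K'$. A nonnegative $C^2$ function satisfies $|\nabla\mathcal E|^2\le C\mathcal E$ locally. Hence $\sqrt{\mathcal E}$ and $G$ are Lipschitz on $\mathcal K'$. By (4), $|v_t|\le C\eta$ for $t\le\tau$. Consequently, every Taylor expansion below takes place in a ball contained in $\mathcal K'$.

Call an event *likely* if it fails with probability at most $\exp(-\nu^{-3\delta/2})$. We will use a number of likely events that is polynomial in $1/\nu$. They hold together with probability at least $1-\exp(-\nu^{-\delta})$.

**The response to one impulse.** For $a\ge0$ define

$$\psi_0=0,\qquad\psi_1=1,\qquad\psi_{k+1}(a)=(1+\beta-\eta a)\psi_k(a)-\beta\psi_{k-1}(a).$$

Suppose that $\eta a\le(1-\sqrt\beta)^2/2$. The roots of $x^2-(1+\beta-\eta a)x+\beta$ are then real, with $0\le x_-\le\sqrt\beta$ and $x_+-x_-\ge c$. Since $(1-x_+)(1-x_-)=\eta a$, we have $x_+\le1-\eta a$. Therefore

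$$0\le\psi_k(a)=\frac{x_+^k-x_-^k}{x_+-x_-}\le Ce^{-\eta ak}. \tag{11}$$

**The fluctuation and the center.** Write $n_t=\hat g_t-\nabla L(\theta_t)$ and set $\xi_{-1}=\xi_0=0$. Define recursively, for $0\le j<t$,

$$\phi_s=\theta_s-\xi_s,\qquad A_s=G(\phi_s)+\mu I,$$

$$\xi_{t,j}=-\eta\sum_{s\le j,\ s<\tau'}\psi_{t-s}(A_s)\,n_s,\qquad\xi_t=\xi_{t,t-1}.$$

Here $\tau'$ is the smaller of $\tau$ and the first time that $|\xi_t|>\rho$. For $s<\tau'$, we have $\phi_s\in\mathcal K'$, and $A_s$ is determined before batch $s$ is drawn. The eigenvalues of $A_s$ lie in $[\mu,C]$, so (11) applies to them.

**Lemma 5.** *For each pair $j<t\le\nu^{-M}$, the event*

$$|\xi_{t,j}|\le\rho\,e^{-\eta\mu(t-j)/2} \tag{12}$$

*is likely.*

*Proof.* For $s<\tau'$, (3) and $\rho\ll\mu$ give

$$\Sigma(\theta_s)\preceq\kappa G(\theta_s)\preceq\kappa\big(G(\phi_s)+C\rho I\big)\preceq\kappa A_s .$$

Write $\xi_{t,j}$ as a martingale with one increment for each sampled example, and put $k=t-s\ge t-j$. By (11), an increment from batch $s$ has norm at most $C\nu e^{-\eta\mu k}$. The conditional second moments of the $S$ increments in that batch sum to at most

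$$S\nu^2\kappa\operatorname{tr}\big(A_s\psi_k(A_s)^2\big)\le CS\nu^2e^{-\eta\mu k}\sup_{a\ge0}ae^{-\eta ak}\le\frac{C\nu}{k}\,e^{-\eta\mu k}.$$

After division by $e^{-\eta\mu(t-j)/2}$, the martingale therefore has increments at most $C\nu$ and total conditional variance at most $C\nu\log(1/\nu)$. Apply Freedman's inequality to each coordinate. The probability that (12) fails is at most $2m\exp(-c\nu^{-2\delta}/\log(1/\nu))$. ∎

From now on we assume (12) for all pairs. Then $|\xi_t|\le\rho$ for all $t\le\nu^{-M}$, and so $\tau'=\tau$.

**Equations of motion.** Put $\zeta_t=\xi_t-\xi_{t-1}$ and $w_t=v_t-\zeta_t$, so that $\phi_{t+1}=\phi_t+w_{t+1}$. For $t<\t,$ where we write $\t$ for $\tau$ no further, the recursion for $\psi_k$ gives

$$\zeta_{t+1}=\beta\zeta_t-\eta(n_t+u_t),\qquad u_t=-\eta\sum_{s<t}A_s\psi_{t-s}(A_s)\,n_s\qquad(t<\tau). \tag{13}$$

Summation by parts yields

$$A_t\xi_t-u_t=\sum_{j<t}(A_{j+1}-A_j)\,\xi_{t,j}.$$

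By (12) and the Lipschitz bound on $G$, the right side has norm at most $C\rho\,y_t$, where

$$y_t=\sum_{j<t}e^{-\eta\mu(t-j)/2}|w_{j+1}| .$$

Writing $\mathcal E_t=\mathcal E(\phi_t)$ and using the definition of $A_t$, we obtain

$$u_t=\nabla^2L(\phi_t)\,\xi_t+O\big(\rho(\mu+\sqrt{\mathcal E_t}+y_t)\big). \tag{14}$$

Now subtract (13) from (4). The noise $n_t$ cancels. Expand $\nabla L(\theta_t)=g_t+\nabla^2L(\phi_t)\xi_t+O(\rho^2)$, where $g_t=\nabla L(\phi_t)$. Since $\rho^2+\lambda\le C\rho\mu$, we find

$$w_{t+1}=\beta w_t-\eta g_t+\eta e_t,\qquad|e_t|\le C\rho\big(\mu+\sqrt{\mathcal E_t}+y_t\big). \tag{15}$$

## C Descent of the Center

Define

$$V_t=\mathcal E_t+\frac{1+\beta}{4\eta}|w_t|^2+\frac{1-\beta}{24}\,\mu y_t^2,\qquad D_t=|g_t|^2+\frac{|w_t|^2+|w_{t+1}|^2}{\eta^2}+\mu^2y_t^2 .$$

**Lemma 6.** *Assume (12). For $t\le\tau$,*

$$V_t\le V_0\exp\big(-c\,\eta t\,\nu^{1-8\delta}\big)+2\nu^{1+\delta}. \tag{16}$$

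*For every admissible window, $V_t\le3\nu^{1+\delta}$ when $t_1\le t\le t_2$, and*

$$\operatorname{avg}_ID_t\le C\nu^{2-6\delta}. \tag{17}$$

*Proof.* Let $t<\tau$. Taylor's formula gives $\mathcal E_{t+1}\le\mathcal E_t+\langle g_t,w_{t+1}\rangle+C|w_{t+1}|^2$. By (15),

$$\langle g_t,w_{t+1}\rangle\le\frac\beta{2\eta}\big(|w_t|^2+|w_{t+1}|^2\big)-\frac{|w_{t+1}|^2}{\eta}+|e_t||w_{t+1}| .$$

For small $\eta_0$, the sum of the first two terms of $V_t$ therefore changes in one step by at most

$$-\frac{1-\beta}{4\eta}\big(|w_t|^2+|w_{t+1}|^2\big)+C\eta|e_t|^2 .$$

Next, $y_{t+1}=e^{-\eta\mu/2}(y_t+|w_{t+1}|)$. By Young's inequality,

$$y_{t+1}^2\le\Big(1-\frac{\eta\mu}4\Big)y_t^2+\frac{3}{\eta\mu}|w_{t+1}|^2 .$$

Equation (15) also gives $|g_t|\le(|w_t|+|w_{t+1}|)/\eta+|e_t|$. Combining these estimates,

$$V_{t+1}-V_t\le-c\eta D_t+C\eta\rho^2\big(\mu^2+\mathcal E_t+y_t^2\big). \tag{18}$$

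We now use (10). Since $2\alpha-1=1-20\delta$, we have $\mathcal E_t^{2\alpha-1}\ge\nu^{1-8\delta}$ whenever $\mathcal E_t\ge\nu^{1+\delta}$. In all cases, then,

$$|g_t|^2\ge c\,\nu^{1-8\delta}\big(\mathcal E_t-\nu^{1+\delta}\big). \tag{19}$$

It follows that $\rho^2\mathcal E_t\le\rho^2\mu^2+C\nu^{6\delta}D_t$. Also $\rho^2y_t^2\le\nu^{2\delta}D_t$. For small $\nu$, the multiples of $D_t$ are absorbed by the first term on the right of (18). As $\rho^2\mu^2=\nu^{2-6\delta}$, this leaves

$$V_{t+1}-V_t\le-c\eta D_t+C\eta\,\nu^{2-6\delta}. \tag{20}$$

Using (19), $\eta\le1$ and $\mu\ge\nu^{1-8\delta}$, we get $D_t\ge c\,\nu^{1-8\delta}(V_t-\nu^{1+\delta})$. Since $\nu^{2-6\delta}=\nu^{1-8\delta}\nu^{1+2\delta}$, inequality (20) implies

$$V_{t+1}\le(1-a)V_t+2a\,\nu^{1+\delta},\qquad a=c\,\eta\,\nu^{1-8\delta}\in(0,1).$$

This proves (16).

We have $V_0\le C$, and $\eta t\,\nu^{1-8\delta}\ge\nu^{-7\delta}$ for $t\ge t_1$. Hence $V_t\le3\nu^{1+\delta}$ for $t_1\le t\le t_2$. Finally, sum (20) over $I$ and divide by $\eta|I|\ge\nu^{\delta-1}$ to obtain (17). ∎

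## D Deriving the Energy Identities

Both theorems use the same algebraic identity. Suppose that a sequence satisfies $x_{t+1}-x_t=\beta(x_t-x_{t-1})-\eta b_t$, and put $Q_t=|x_t|^2-\beta|x_{t-1}|^2$. Taking the inner product with $2x_t$ gives

$$|x_{t+1}-x_t|^2+\beta|x_t-x_{t-1}|^2=Q_{t+1}-Q_t+2\eta\langle x_t,b_t\rangle. \tag{21}$$

Below, $I$ is an admissible window. Note that $\nu^{3/2-4\delta}\le\nu^{1+\delta}$.

### D.1 Proof of Theorem 2

Apply (21) to $x_t=\xi_t$, using (13). Sum over $I$ and divide by $4\eta|I|$. The boundary terms are $O(\rho^2/(\eta|I|))$, so

$$\frac{1+\beta}{4\eta}\operatorname{avg}_I|\zeta_t|^2=\frac12\operatorname{avg}_I\langle\xi_t,u_t\rangle+\frac12\operatorname{avg}_I\langle\xi_t,n_t\rangle+O(\nu^{1+\delta}). \tag{22}$$

We treat the three averages in turn.

*The noise term.* The sum $\sum_{t\in I}\mathbb 1_{\{t<\tau'\}}\langle\xi_t,n_t\rangle$ consists of $S|I|$ martingale differences, each bounded by $C\rho/S$. Also $S|I|=\eta|I|/\nu\ge\nu^{\delta-2}$. By Azuma's inequality, for each deterministic window of this length it is likely that the corresponding average has absolute value at most

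$$\frac{\nu^{-\delta}\rho}{\sqrt{S|I|}}\le\nu^{3/2-5\delta/2}.$$

We include these events for all windows ending by time $\nu^{-M}$.

*The potential term.* Taylor's formula gives

$$\mathcal E(\theta_t)=\mathcal E_t+\langle g_t,\xi_t\rangle+\tfrac12\xi_t^\top\nabla^2L(\phi_t)\xi_t+O(\rho^3).$$

Together with (14), this yields

$$\Big|\tfrac12\langle\xi_t,u_t\rangle-\mathcal E(\theta_t)\Big|\le\mathcal E_t+\rho|g_t|+C\rho^2\big(\mu+\sqrt{\mathcal E_t}+y_t\big).$$

By Lemma 6 and Cauchy–Schwarz,

$$\mathcal E_t\le3\nu^{1+\delta},\qquad\operatorname{avg}_I|g_t|\le C\nu^{1-3\delta},\qquad\operatorname{avg}_Iy_t\le C\rho .$$

The average of the right side is thus $O(\nu^{1+\delta}+\nu^{3/2-4\delta})$.

*The kinetic term.* Since $v_t=\zeta_t+w_t$ and $|\zeta_t|\le2\rho$,

$$\frac1\eta\,\big||v_t|^2-|\zeta_t|^2\big|\le4\rho\sqrt{D_t}+\eta D_t .$$

By (17), the average of this is $O(\nu^{3/2-4\delta})$.

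Substituting the three estimates into (22) proves (5).

Now fix $S$, so that $\eta$ and $\nu$ are comparable. From (4) and $|v_t|\le C\eta$,

$$|v_{t+1}|^2=|\beta v_t-\eta n_t|^2+O\big(\eta^2(|g_t|+\rho)\big).$$

The first term is $O(\eta^2)$ and has conditional mean $\beta^2|v_t|^2+\eta^2\operatorname{tr}\Sigma(\theta_t)/S$. Apply Azuma's inequality as above to the deviations from this mean, stopped at $\tau$. It is likely that their average is $O(\eta^2\nu^{-\delta}|I|^{-1/2})$, which is $O(\eta^2\rho)$. Averaging over $I$ gives

$$(1-\beta^2)\operatorname{avg}_I|v_t|^2=\eta\nu\operatorname{avg}_I\operatorname{tr}\Sigma(\theta_t)+O(\eta^2\rho).$$

With (5), this proves (6). ∎

### D.2 Proof of Theorem 3

Scale symmetry gives $\langle\theta_{\mathcal A,t},\hat g_{\mathcal A,t}\rangle=0$ for every batch. Put $q_t=|\theta_{\mathcal A,t}|^2$ and $Q_t=q_t-\beta q_{t-1}$, with $\theta_{-1}=\theta_0-v_0$. Applying (21) to $x_t=\theta_{\mathcal A,t}$ gives the exact broken conservation law

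$$|v_{\mathcal A,t+1}|^2+\beta|v_{\mathcal A,t}|^2=Q_{t+1}-Q_t+2\eta\lambda q_t. \tag{23}$$

For $t_1\le t\le t_2$, Lemma 6 gives $|v_t|\le2\rho+2\sqrt{\eta V_t}\le C\rho$. Hence $Q_t=(1-\beta)q_t+O(\rho)$. Sum (23) over $I$ and divide by $4\eta|I|$:

$$\frac{1+\beta}{4\eta}\operatorname{avg}_I|v_{\mathcal A,t}|^2=\frac\lambda2\operatorname{avg}_Iq_t+\frac{(1-\beta)(q_{t_2}-q_{t_1})}{4\eta|I|}+O\Big(\frac{\rho}{\eta|I|}\Big).$$

The error is $O(\nu^{3/2-2\delta})$. Adding $\operatorname{avg}_IK_t^{\mathcal A^c}$ and using (5) proves (7). ∎

## E Confinement of Fully Normalized Networks

Here we prove Corollary 4.

**Rescaling.** Dividing $\theta$ and $v$ by $(\eta/\lambda)^{1/4}$ turns (4) into the same iteration with both learning rate and weight decay equal to $\gamma=\sqrt\varepsilon$. The loss, $\lambda|\theta|^2$ and $|\theta|^2/\eta$ are unchanged. We may thus assume that $\eta=\lambda=\gamma$ and $\theta_0=\vartheta$.

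Choose $L_2\in(L(\vartheta),L_1)$ and let

$$\mathcal K=\{\theta\in\Omega:\ L(\theta)\le L_2,\ \ r\le|\theta^j|\le R\ \text{for all }j\},$$

with $r$ and then $R$ chosen below. This set is compact. Take $M\ge S$ so large that $\nu^{-M}$ eventually exceeds $t_2+1$. We show that, with probability tending to one, the iterates do not leave $\mathcal K$ by time $t_2$.

**The loss stays low.** By (16) and $|\xi_t|\le\rho$, we have $L(\theta_t)\le L(\vartheta)+o(1)$ for $t<\tau$. The steps have length $O(\gamma)$. Hence $\theta_\tau\in\Omega$ and $L(\theta_\tau)<L_2$, so an exit can occur only through the constraints on the norms.

**The norms stay bounded.** Scale symmetry and compactness give $|\nabla_{\theta^j}\ell|\le C_0/|\theta^j|$ throughout $U$. If $\gamma R\le1$, it follows that for $t\le\tau$,

$$|v_t^j|\le C_1\gamma,\qquad C_1=\frac{C_0/r+1}{1-\beta}.$$

Apply (23) to block $j$, with $q_t=|\theta_t^j|^2$ and $Q_t=(1-\beta)q_t+O(\gamma)$. The increments of $Q_t$ are $O(\gamma^2)$, and they are negative whenever $q_t>C_1^2$. Thus $q_t\le\max(q_0,C_1^2)+o(1)$. Choosing $R^2=1+\max(|\vartheta|^2,C_1^2)$ rules out an exit through the upper constraint.

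**The norms stay positive in case (a).** Equation (23) gives

$$Q_{t+1}\ge\Big(1-\frac{2\gamma^2}{1-\beta}\Big)Q_t-O(\gamma^3).$$

Hence $q_t\ge e^{-2s_2/(1-\beta)}q_0-o(1)$ for $t\le\min(\tau,t_2)$. We take $r^2=\frac12e^{-2s_2/(1-\beta)}\min_j|\vartheta^j|^2$.

**The norms stay positive in case (b).** The set $\{\theta\in\Omega:L(\theta)\le L_2\}$ is compact modulo the block rescalings. So there is $c_0>0$, independent of $r$ and $R$, such that for $t<\tau$ the conditional mean of $|v_{t+1}^j|^2$ is at least $c_0\gamma^2/q_t$. Choose $r$ so small that

$$3r^2<\min_j|\vartheta^j|^2,\qquad\frac{c_0}{3r^2}-6r^2\ge1 .$$

By (23), whenever $t<\tau$ and $q_t\le3r^2$, the increment of $Q_t$ has conditional mean at least $\gamma^2$.

Suppose that $q_t$ falls below $2r^2$ by time $\tau$. Then there is a stretch of steps, of some length $n$, during which $q_t\le3r^2$ and $Q_t$ decreases by at least $c_1=(1-\beta)r^2/2$. On this stretch the martingale part of $Q_t$ decreases by at least $c_1+\gamma^2n$. For a given stretch, Azuma's inequality bounds the probability of this by

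$$2\exp\Big(-\frac{(c_1+\gamma^2n)^2}{C\gamma^4n}\Big)\le2\exp(-c/\gamma^2).$$

There are polynomially many stretches. With probability tending to one, no block falls below $2r^2$.

**Conclusion.** In both cases $t_2\le\tau$ with probability tending to one, and the window is then admissible for small $\gamma$. Theorem 3, with $\mathcal A$ containing all parameters, gives (a).

In case (b), the penalty $\frac\gamma2|\theta_t|^2$ lies between two positive multiples of $\gamma$. The second term on the right of (7) is $O(\gamma/(\varepsilon|I|))=o(\gamma)$, and the error term is $O(\gamma^{1+\delta})$. The ratio therefore tends to one. ∎
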